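\documentclass{amsart}

\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\def\sT{{\sf T}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bd}{bd}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title[Generic Feasibility of Convex SAA Solutions]{On Generic Feasibility of Convex Sample Average Approximation Solutions}
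\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Without relatively complete recourse, the known feasibility guarantees for sample average approximation (SAA) require random domains of bounded combinatorial complexity, or true solutions away from the boundary. We study arbitrary convex domains. For a given cost vector no guarantee is possible: we construct a planar problem with linear costs whose SAA solutions are eventually infeasible for almost every new scenario. For Lebesgue almost every cost vector, however, a low degree of feasibility is exponentially unlikely. This needs only Lipschitz costs or a strictly feasible point, and it can fail when both are absent. When the costs are uniformly Lipschitz and the cost vector has a density, the sharp binomial bound of the scenario approach holds for SAA, up to an error that vanishes uniformly over all problems of a given dimension. We also give nearly matching upper and lower bounds on the sample size required after a small perturbation of the cost vector.
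\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the convex stochastic program
\begin{equation}\label{true}
\inf_{x\in\cX}\ c^\sT x+\bbE[f_\xi(x)],
\end{equation}
in which $c\in\bbR^n$ is a cost vector, $\xi$ is random, and $f_\xi:\bbR^n\to\bbR\cup\{+\infty\}$. In a two-stage model $f_\xi(x)$ is the cost of the best recourse action, and it is infinite when $x$ admits no recourse in scenario $\xi$. We allow this to happen with positive probability, so relatively complete recourse is not assumed. The following assumption is in force throughout.

\begin{assumption}\label{as}
The set $\cX$ is compact and convex. The map $(\xi,x)\mapsto f_\xi(x)$ is measurable, and each $f_\xi$ is convex and lower semicontinuous. Some point of $\cX$ lies in $\dom f_\xi$ for almost every $\xi$. Independent copies $\xi^1,\xi^2,\ldots$ of $\xi$ are available.
\end{assumption}

The sample average approximation (SAA) of \eqref{true} is
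\begin{equation}\label{saa}
\min_{x\in\cX}\ c^\sT x+\frac1N\sum_{i=1}^N f_{\xi^i}(x).
\end{equation}
We write $x_N(c)$ for its optimal solution of least norm. The rule for breaking ties is unimportant. Indeed, every optimal solution is a supergradient of the optimal value, which is a finite concave function of $c$, so the solution is unique for almost every $c$.

\begin{definition}[Violation Probability]
The violation probability of a point $x$ is $V(x):=\bbP\{x\notin\dom f_\xi\}$. Its degree of feasibility, in the terminology of \cite{L20}, is $1-V(x)$.
\end{definition}

One wants to know how large $V(x_N(c))$ can be. If the objective is deterministic and only the convex constraints are sampled, the scenario approach \cite{CC05,CG08} gives the sharp bound
\begin{equation}\label{binom}
\bbP\{V(x_N(c))>\alpha\}\le\sum_{k=0}^{n-1}\binom Nk\alpha^k(1-\alpha)^{N-k},
\end{equation}
however complicated the constraints are. The reason is that at most $n$ scenarios determine the solution. Later developments of that theory \cite{CG18,CG23,GC26,C26} likewise rely on a small subsample that reproduces the decision. In \eqref{saa} there is in general no such subsample, because every scenario enters the objective.

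The existing results for \eqref{saa} therefore impose additional structure. Liu \cite{L20} proved \eqref{binom} with $m$ in place of $n$ when $\dom f_\xi$ is an intersection of members of $m$ chains of sets. For convex problems he reduced $m$ to the number of chains active at the true solutions, at the price of an exponentially small term. He dispensed with chains only when the true solutions are interior to the domain. Chen and Luedtke \cite{CL22} treated linear recourse with $n_2$ second-stage variables, and obtained a sample size of order $nn_2/\alpha$ up to logarithms. Their experiments showed no dependence on $n_2$, and they asked whether the estimate can be improved. Lam and Li \cite{LL22} gave a bound in terms of the Vapnik--Chervonenkis dimension of the sets $\{\xi:x\in\dom f_\xi\}$, $x\in\cX$. For general convex domains this dimension can be infinite already when $n=2$.

Our aim is to decide whether convexity of the domains suffices for SAA, as it does for the scenario approach. For a particular $c$ it does not, and one can even have $V(x_N(c))=1$ for all large $N$ (Theorem \ref{thm:counter}). Such cost vectors turn out to be exceptional. Suppose that the costs are Lipschitz or that the problem is strictly feasible. Then for almost every $c$ the left side of \eqref{binom} decays exponentially (Theorem \ref{thm:ae}). If the costs are uniformly Lipschitz and $c$ is drawn from any density, then \eqref{binom} itself holds up to an error that tends to zero uniformly in $\alpha$ and in the problem (Theorem \ref{thm:binom}). The earlier bounds hold for every cost vector, and some of them for every feasible point of \eqref{saa}. Ours concern optimal solutions and generic cost vectors, and they put no restriction on the shape of the convex domains.

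Two tools are used repeatedly. The first is that adding a convex function cannot decrease the determinant of a Hessian, which is the superadditivity of the Monge--Amp\`ere measure \cite{RT77}. After integration over $c$, it allows us to insert the costs of the \emph{test} scenarios into the objective, and this restores the symmetry on which the scenario approach rests. The second is that this determinant is a polynomial of degree $n$ in the sampled functions, with nonnegative terms. This property substitutes for the missing subsample. The study of almost every linear perturbation of a program goes back at least to \cite{SR79}, and the change of variables from the perturbation to the minimizer is used for smooth regularized problems in differential privacy \cite{CMS11}.

Section \ref{sec:gen} contains the counterexample and a moment inequality, whose proof is postponed to Appendix \ref{sec:app}. From the inequality we derive rates of convergence and sample sizes. Section \ref{sec:binom} is devoted to the bound \eqref{binom}.

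As for notation, $\bbB$ is the closed unit ball of the Euclidean norm $\norm{\cdot}$, and $\vol$ is Lebesgue measure. The boundary, convex hull and cardinality of a set $U$ are $\bd U$, $\conv U$ and $|U|$. We put $\dom f=\{x:f(x)<+\infty\}$ and $[m]=\{1,\ldots,m\}$. Probability spaces are complete, so the solutions considered below are measurable \cite[Chapter 14]{RW98}. A random cost vector is always independent of the sample, and probabilities then refer to both.

\section{General convex domains}\label{sec:gen}

We shall use two regularity conditions. Neither limits the complexity of the domains or the position of the true solutions.
\begin{enumerate}
\item[(L)] There is a finite measurable function $\kappa$ such that each $f_\xi$ is $\kappa(\xi)$-Lipschitz on $\dom f_\xi$.
\item[(S)] There is $x_0\in\cX$ such that $\bbE|f_\xi(x)|<\infty$ for all $x$ in a neighborhood of $x_0$ in $\bbR^n$.
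\end{enumerate}
Condition (L) holds for linear recourse, where $f_\xi$ is polyhedral. Condition (S) is strict feasibility, and it allows costs that blow up at the boundary of their domains.

Even together, these conditions give no guarantee for a given $c$. The idea is that an average can encode the whole sample. Encodings of this kind also appear in lower bounds for gradient methods \cite{SSK24}.

\begin{theorem}\label{thm:counter}
There is a problem with $n=2$ that satisfies {\rm(S)} and {\rm(L)} with $\kappa\equiv\sqrt5$, in which each $f_\xi$ is linear on its domain, and for which
\[ \bbP\{V(x_N(0))=1\}\ge1-2\exp(-2N^{1/3})\qquad\text{for all }N. \]
In particular, almost surely $V(x_N(0))=1$ for all large $N$.
\end{theorem}

\begin{proof}
There is a nonempty perfect set $\Xi\subseteq[0,1]$ that is linearly independent over $\mathbb Q$ \cite{M64}. Let $\xi$ have an atomless distribution on $\Xi$, with mean $\mu$. Define
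\[ A_\xi:=\{\mu\}\cup\bigcup_{m\ge1}\Big(\Big\{\frac{\xi+s_2+\dots+s_m}{m}:s_i\in\Xi\Big\}\cap[\mu-m^{-1/3},\mu+m^{-1/3}]\Big). \]
Because the intervals shrink to $\mu$, the set $\{(\xi,u):u\in A_\xi\}$ is compact. Let $\cX:=\{(u,z):u^2\le z\le4\}$, and let $f_\xi(u,z):=z-2\xi u$ on
\[ \dom f_\xi:=\conv\{(u,u^2):u\in A_\xi\cup\{-2,2\}\}. \]
All domains contain the triangle with vertices $(\mu,\mu^2)$ and $(\pm2,4)$. Thus Assumption \ref{as}, (L) and (S) hold.

Let $\bar\xi$ be the sample mean. By Hoeffding's inequality and the absence of atoms, the event $0<|\bar\xi-\mu|\le N^{-1/3}$ has at least the stated probability. On this event $\bar\xi\in A_{\xi^i}$ for all $i\in[N]$. The point $(\bar\xi,\bar\xi^2)$ is the unique minimizer of $z-2\bar\xi u$ over $\cX$, so it is the unique solution of \eqref{saa}.

Now let $\xi\notin\{\xi^1,\ldots,\xi^N\}$. An equality $\bar\xi=(\xi+s_2+\dots+s_m)/m$ would be a nontrivial rational relation in $\Xi$, so $\bar\xi\notin A_\xi$. A point of a parabola is not a convex combination of other points of that parabola. Hence $(\bar\xi,\bar\xi^2)\notin\dom f_\xi$ for all but finitely many $\xi$.
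\end{proof}

This problem satisfies the Lipschitz and moment conditions of \cite[section 3]{L20}, so the chain structure assumed there for boundary solutions cannot simply be dropped. Integration over $c$ changes the picture. Under (L), we put
\[ V^L(x):=\bbP\{x\notin\dom f_\xi,\ \kappa(\xi)\le L\}, \]
which equals $V(x)$ when $\kappa\le L$. We also let $s_N(c)$ be the number of $i\in[N]$ for which $x_N(c)\in\bd\dom f_{\xi^i}$.

\begin{theorem}\label{thm:mom}
Suppose {\rm(L)} holds. For every compact $K\subseteq\bbR^n$, every $L\ge0$ and all integers $N,k\ge1$,
\begin{equation}\label{mom}
\int_K\bbE\big[V^L(x_N(c))^k\big]\,dc\le\frac{\binom{n+k-1}{k}}{\binom{N+k}{k}}\,\vol\Big(K+\frac{kL}N\bbB\Big).
\end{equation}
If the expectation is restricted to the event $\{s_N(c)\le s\}$, where $s\ge0$ is an integer, then $\binom{n+k-1}k$ may be replaced by $\binom{s+k}k$.
\end{theorem}

For $N\ge n$, the ratio in \eqref{mom} is the $k$th moment of the Beta$(n,N+1-n)$ distribution, whose tail is the right side of \eqref{binom}. So each moment is bounded as in the scenario approach, and sampling the objective only enlarges $K$ by $kL/N$.

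\begin{example}\label{ex:tight}
The following variant of an example in \cite[Appendix A]{L20} shows that the constants are asymptotically sharp. Let $\cX=[-1,1]^n$, let $\xi=(j,u)$ be uniform on $[n]\times[0,1]$, and let $f_\xi=0$ on $\dom f_\xi=\{x:|x_j|\le u\}$. If $c$ has no zero entry, then $V(x_N(c))=\frac1n\sum_jU_j$. Here $U_j$ is the least $u$ sampled with index $j$, or $1$ if there is none. The variables $NU_j/n$ converge in law to independent standard exponentials. Therefore $NV(x_N(c))$ converges to the Gamma distribution of shape $n$, as does $N$ times a Beta$(n,N+1-n)$ variable.
\end{example}

\subsection{Exponential rate for almost every cost vector}

In the next theorem both the problem and $c$ are fixed, and \eqref{saa} is solved without any modification.

\begin{theorem}\label{thm:ae}
Suppose {\rm(L)} or {\rm(S)} holds. Then for Lebesgue almost every $c\in\bbR^n$ and every $\alpha\in(0,1)$,
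\begin{equation}\label{rate}
\limsup_{N\to\infty}\frac1N\log\bbP\{V(x_N(c))>\alpha\}\le
\begin{cases}\log(1-\alpha)&\text{under {\rm(L)}},\\[2pt] \frac1{n+1}\log(1-\alpha)&\text{under {\rm(S)}}.\end{cases}
\end{equation}
Under {\rm(S)}, or under {\rm(L)} with $\bbE[\kappa(\xi)]<\infty$, almost every $c$ also satisfies
\begin{equation}\label{asrate}
\limsup_{N\to\infty}\frac{N\,V(x_N(c))}{\log N}\le1\qquad\text{almost surely}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a closed ball $K$ and $\theta\in(0,1)$. The letter $C$ stands for constants that do not depend on $N$, $L$ or $\alpha$.

\emph{Condition} (L). We multiply \eqref{mom} by $\binom{N+k}k\theta^k$ and sum over $k\ge0$. This gives
\begin{align*}
\int_K\bbE\big[(1-\theta V^L(x_N(c)))^{-N-1}\big]dc&\le\sum_{k\ge0}\binom{n+k-1}k\theta^k\vol\Big(K+\frac{kL}N\bbB\Big)\\
&\le C(1+L/N)^n.
\end{align*}
By Markov's inequality,
\begin{equation}\label{tail}
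\int_K\bbP\{V^L(x_N(c))>\alpha\}\,dc\le C(1+L/N)^n(1-\theta\alpha)^N.
\end{equation}
Take $L=N$, and note that $V\le V^N+\bbP\{\kappa>N\}$. The last term is $o(1)$, and it is $o(1/N)$ if $\kappa$ is integrable.

If nonnegative functions satisfy $\int_Kp_N\le Cq^N$, then $\sum_Np_N/(N^2q^N)$ is integrable, and so $p_N(c)=O(N^2q^N)$ for almost every $c\in K$. We apply this to \eqref{tail} for all rational $\theta$ and $\alpha$, and for countably many balls covering $\bbR^n$. Monotonicity in $\alpha$ then yields \eqref{rate}.

Next take $\alpha=b(\log N)/N$ with $b\theta>1$. The right side of \eqref{tail} is summable, so the integrand is summable for almost every $c$. The Borel--Cantelli lemma gives \eqref{asrate} with $b$ in place of $1$. Now let $b$ and $\theta$ tend to $1$ along a sequence.

\emph{Condition} (S). Choose $r>0$ so that the cube $x_0+[-r,r]^n$ lies in the neighborhood in (S). Let $W(\xi)\ge0$ be the maximum of $f_\xi-f_\xi(x_0)$ over the cube. It is attained at a vertex, hence it is integrable. Let $R$ be the diameter of $\cX$. Subgradients of $f_\xi$ at $x_0$ have norm at most $W(\xi)/r$, so $f_\xi\ge f_\xi(x_0)-RW(\xi)/r$ on $\cX$.

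Write $x=x_N(c)$. Almost surely all $f_{\xi^i}$ are finite and continuous at $x_0\in\cX$. The sum rule therefore provides $v_i\in\partial f_{\xi^i}(x)$ with
\begin{equation}\label{opt}
\Big(Nc+\sum_iv_i\Big)^\sT(y-x)\ge0\qquad\text{for all }y\in\cX.
\end{equation}
Choose $y_i\in x_0+r\bbB$ with $v_i^\sT(y_i-x_0)=r\norm{v_i}$. Then
\[ r\norm{v_i}\le f_{\xi^i}(y_i)-f_{\xi^i}(x)+v_i^\sT(x-x_0)\le(1+R/r)W(\xi^i)+v_i^\sT(x-x_0). \]
Sum over $i$ and use \eqref{opt} with $y=x_0$. For $c\in K$ we find that $\max_i\norm{v_i}\le L$ on the event
\[ \Omega_{N,L}:=\Big\{(1+R/r)\sum_{i=1}^NW(\xi^i)+NR\max_{c\in K}\norm c\le rL\Big\}. \]

Consider the auxiliary problem whose costs and domains are
\[ g_\xi(z):=\min_{y\in\cX}\{f_\xi(y)+L\norm{z-y}\},\qquad D_\xi:=\{z:f_\xi(z)\le f_\xi(x_0)+LR\}. \]
It satisfies Assumption \ref{as}, and (L) with $\kappa\equiv L$. On $\Omega_{N,L}$ we have $g_{\xi^i}(z)\ge f_{\xi^i}(x)+v_i^\sT(z-x)$ for all $z$, with equality at $x$. We also have $x\in D_{\xi^i}$, since $f_{\xi^i}(x)\le f_{\xi^i}(x_0)+v_i^\sT(x-x_0)$. By \eqref{opt}, $x$ solves the auxiliary SAA problem, whose solution is unique for almost every $c$. As $D_\xi\subseteq\dom f_\xi$, inequality \eqref{tail} for the auxiliary problem gives
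\[ \int_K\bbP\big(\{V(x_N(c))>\alpha\}\cap\Omega_{N,L}\big)\,dc\le C(1+L/N)^n(1-\theta\alpha)^N. \]

By Markov's inequality, $\Omega_{N,L}$ fails with probability at most $CN/L$. The choice $L=N(1-\theta\alpha)^{-N/(n+1)}$ thus gives
\[ \int_K\bbP\{V(x_N(c))>\alpha\}\,dc\le C(1-\theta\alpha)^{N/(n+1)}, \]
and \eqref{rate} follows as before. For \eqref{asrate}, take $L=C'N$ with $C'$ large. By the strong law of large numbers, $\Omega_{N,C'N}$ almost surely holds for all large $N$, and the Borel--Cantelli argument applies again.
\end{proof}

The exponent $\log(1-\alpha)$ is attained in Example \ref{ex:tight} with $n=1$. The next example shows that if both (L) and (S) are omitted, then $V(x_N(c))$ may fail to tend to zero for \emph{every} $c$, even when the costs are uniformly bounded on their domains.

\begin{example}\label{ex:neither}
Let $\cX:=\{(u,z,y):u^2\le zy,\ 0\le z\le y\le1\}$. For $t\in[0,1]$, the linear function $a_t:=z-2tu-10y$ lies between $-12y$ and $-7y$ on $\cX$.

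For $k\ge1$ put $N_k:=2^k4^{k^2}$. Choose a set $T_k\subset(2^{-k},2^{1-k})$ of $8N_k$ numbers that are linearly independent over $\mathbb Q$. Consider the averages of at most $N_k$ elements of $T_k$, with repetition allowed. The value of such an average determines which elements occur in it. Take $\eta_k>0$ so small that the closed $\eta_k$-neighborhoods of the distinct averages are disjoint and lie in $(2^{-k},2^{1-k})$. For $t\in T_k$, let $A_k(t)$ be the union of the neighborhoods of those averages in which $t$ occurs.

Next choose $\Lambda_k\ge1$, with $\Lambda_{k+1}\ge2\Lambda_k$, so large that the following holds. For each of these averages $\bar t$ and each $c'$ with $\norm{c'}\le kN_k/\Lambda_k$, the function $a_{\bar t}(x)+c'^{\sT}x$ has a unique minimizer over $\cX$, of the form $(u,u^2,1)$ with $|u-\bar t|\le\eta_k$. Put $b_k:=13^{-k}$ and $y_k:=b_k/\Lambda_k$.

With probability $4^{-k^2}$ the outcome is \emph{special of level $k$}, and then $f_\xi=0$ on the domain $\{y\le y_k\}$. With the remaining probability, which exceeds $2/3$, the outcome is \emph{regular}. It is then a sequence $(t_k)$ with $t_k$ uniform on $T_k$, and
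\[ f_\xi:=\sup_k\,(\Lambda_ka_{t_k}-b_k)\quad\text{on}\quad\conv\Big(\{0\}\cup\Big\{(u,u^2,1):u\in\{0\}\cup\bigcup_kA_k(t_k)\Big\}\Big). \]
All domains contain the origin, and Assumption \ref{as} holds. Where $y=y_k$, the $k$th term attains the supremum. Indeed, that term is at least $-13b_k$, earlier terms are at most $-b_{k-1}=-13b_k$, and later terms are at most $-14b_k$.

Fix $c$ and let $k\ge\norm c$. With probability tending to one, a sample of size $N_k$ contains a regular outcome, a special outcome of level $k$, and none of a higher level. Let $N'$ be the number of regular outcomes, and let $\bar t$ be the mean of their $k$th entries. On $\cX\cap\{y\le y_k\}=y_k\cX$, the SAA objective is at least
\[ c^\sT x+(N'/N_k)(\Lambda_ka_{\bar t}(x)-b_k). \]
This function has a unique minimizer $y_k(u,u^2,1)$ on $y_k\cX$, and $|u-\bar t|\le\eta_k$. That point belongs to all sampled domains and the lower bound is attained there, so it is $x_{N_k}(c)$. It lies outside the domain of every regular outcome whose $k$th entry was not sampled. Hence $V(x_{N_k}(c))\ge\frac23\cdot\frac78>\frac12$ with probability tending to one.
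\end{example}

\subsection{Sample size after a small perturbation}

A guarantee for a prescribed cost vector $c_0$ is obtained by drawing $c$ uniformly from $c_0+w\bbB$. The point $x_N(c)$ is feasible for the SAA problem with cost $c_0$, and it is optimal for that problem up to $w$ times the diameter of $\cX$.

\begin{corollary}\label{cor:size}
Suppose {\rm(L)} holds with $\kappa\le L$, let $c$ be uniform on a ball of radius $w$, and let $\alpha,\beta\in(0,1)$. Then $\bbP\{V(x_N(c))>\alpha\}\le\beta$ whenever
\begin{equation}\label{size}
N\ge\frac2\alpha\Big(n\log\Big(4+\frac{5\alpha L}w\Big)+\log\frac1\beta\Big).
\end{equation}
Moreover, for any $N\ge nL/w$, with probability at least $1-\beta$,
\begin{equation}\label{post}
V(x_N(c))\le\frac{2e}N\Big((s_N(c)+1)\log4+\log\frac1\beta\Big).
\end{equation}
\end{corollary}

\begin{proof}
Write $V=V(x_N(c))$ and $\eta=L/(Nw)$. The enlargement in \eqref{mom} multiplies the volume of the ball by $(1+k\eta)^n$. With $\lambda=\log\frac32$,
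\[ (1+k\eta)^n\le(1+n\eta/\lambda)^n(1+k\lambda/n)^n\le(1+n\eta/\lambda)^n(3/2)^k. \]
Multiplying \eqref{mom} by $\binom{N+k}k2^{-k}$ and summing, we get $\bbE[(1-V/2)^{-N-1}]\le(4+10n\eta)^n$. Therefore
\[ \bbP\{V>\alpha\}\le(4+10n\eta)^ne^{-N\alpha/2}. \]
Under \eqref{size} we have $N\ge2n/\alpha$, so $10n\eta\le5\alpha L/w$, and the first claim follows.

If $N\ge nL/w$, then $(1+k\eta)^n\le e^k$. We use the second part of Theorem \ref{thm:mom} with the multipliers $\binom{N+k}k(2e)^{-k}$, and obtain
\[ \bbE\big[e^{NV/(2e)}\mathbf 1\{s_N(c)=s\}\big]\le2^{s+1}. \]
Hence $\bbE[e^{NV/(2e)}4^{-s_N(c)-1}]\le1$, and Markov's inequality gives \eqref{post}.
\end{proof}

\begin{remark}
The recourse problem enters \eqref{size} only through the logarithm of its Lipschitz constant. For perturbed costs, this gives a sample size without the factor $n_2$, in agreement with the experiments of \cite{CL22}. The bound \eqref{post} is evaluated after solving the problem, in the spirit of \cite{CG18}, and it is useful when few scenarios are active.
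\end{remark}

The logarithm in \eqref{size} is needed, and so is its coefficient $n$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\gamma>0$ with the following property. Let $n\ge2$, $0<\alpha\le1/8$, $0<\beta<1/2$ and $L,w>0$. If
\[ N\le\frac\gamma\alpha\Big(n\log\Big(2+\frac{\alpha L}{n^{3/2}w}\Big)+\log\frac1\beta\Big), \]
then there are a problem satisfying {\rm(L)} with $\kappa\le L$ and a ball of radius $w$ such that $\bbP\{V(x_N(c))>\alpha\}>\beta$ for every $c$ in the ball.
\end{theorem}

\begin{proof}
Put $b:=\lfloor n/2\rfloor$ and $m:=\lfloor\log_{1024}(\alpha L/(n^{3/2}w))\rfloor$. For small $\gamma$, the hypothesis places $N$ in one of the three ranges below. In the first two we take $\cX=[0,1]^n$, costs that vanish on their domains, and a ball in the open positive orthant.

(1) $N<\log(1/\beta)/(2\alpha)$. Use the constraint $x_1\ge\xi$ with $\xi$ uniform on $[0,1]$. The probability in question is $(1-\alpha)^N\ge e^{-2\alpha N}>\beta$.

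(2) $N\le n/(16\alpha)$. For each $j\in[n]$, let the constraint be $x_j\ge1$ with probability $4\alpha/n$, and impose no constraint otherwise. With probability at least $1/2$, fewer than $n/2$ of these constraints are sampled, and then $V(x_N(c))\ge2\alpha$.

(3) $m\ge1$ and $N\le bm/(64\alpha)$. Put $Q:=16^m$. Call $\nu\in\mathbb Z_+^m$ \emph{short} if $\sum_j\nu_j\le m/2$. There are at most $4^m$ short vectors. For a uniformly random $a\in[Q]^m$, two distinct ones have the same value of $a^\sT\nu$ with probability at most $1/Q$. We can thus fix $a$ for which all these values differ. Let $D_j$ be the convex hull of $(-1,1)$ and the points $(u,u^2)$ such that $|u-a^\sT\nu|\le1/3$ for some short $\nu$ with $\nu_j\ge1$.

The decision consists of $b$ blocks $(u_p,z_p)$ with $u_p^2\le z_p\le(mQ)^2$, and a spare coordinate, if there is one, is fixed at zero. With probability $8\alpha$ the outcome is a uniformly chosen pair $(p,j)\in[b]\times[m]$. Its constraint is $(u_p,z_p)\in D_j$, and its cost is
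\[ \sigma\Big(\frac1N\sum_{p'=1}^bz_{p'}-2a_ju_p\Big),\qquad\sigma:=\frac L{3\sqrt nQ}. \]
The remaining outcome has no constraint, and its cost lacks the term $2a_ju_p$. All costs are $L$-Lipschitz.

Let $\norm c\le w$. The SAA problem separates over the blocks. In block $p$, let $\nu_j$ count the occurrences of $(p,j)$. The objective of this block is a positive multiple of $(1+\epsilon_2)z-(2a^\sT\nu-\epsilon_1)u$, where
\[ |\epsilon_1|,|\epsilon_2|\le Nw/\sigma\le1/(6mQ). \]
The last inequality uses $m^2Q^2\le1024^m\le\alpha L/(n^{3/2}w)$. If $\nu$ is short, the minimizer without the sampled constraints is therefore a point $(u,u^2)$ with $|u-a^\sT\nu|\le1/3$. This point belongs to $D_j$ exactly when $\nu_j\ge1$. So it solves the block, and it violates at least $m/2$ of the sets $D_j$.

Since $\bbE\sum_j\nu_j=8\alpha N/b\le m/8$, the vector $\nu$ is short with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ it is short in at least half of the blocks. In that case $V(x_N(c))\ge2\alpha$.
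\end{proof}

\section{The binomial bound}\label{sec:binom}

A comparison of moments does not imply a comparison of tails. In this section a different argument recovers the tail \eqref{binom}. By Example \ref{ex:tight}, the result is sharp for every density.

\begin{theorem}\label{thm:binom}
Let $L\ge0$ and let $c$ have a probability density $\rho$ on $\bbR^n$. There is a sequence $\varepsilon_N\to0$, depending only on $n$, $L$ and $\rho$, such that for every problem satisfying {\rm(L)} with $\kappa\le L$, every $N\ge n$ and every $\alpha\in[0,1]$,
\[ \bbP\{V(x_N(c))>\alpha\}\le\sum_{k=0}^{n-1}\binom Nk\alpha^k(1-\alpha)^{N-k}+\varepsilon_N. \]
\end{theorem}

As in \cite{CG08,CG18}, we exploit the fact that the law of the solution has total mass one for every sample size. There the dependence on the sample size comes from support constraints. Here it comes from the expansion of a determinant.

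\begin{proof}
Let $\Gamma(t):=e^{-t}\sum_{k<n}t^k/k!$ be the tail of the Gamma distribution of shape $n$. Fix $t>0$ and choose an arbitrary admissible problem for each $N$. It suffices to prove
\begin{equation}\label{goal}
\limsup_{N\to\infty}\bbP\{NV(x_N(c))>t\}\le\Gamma(t).
\end{equation}
Indeed, the binomial sum at $\alpha=t/N$ tends to $\Gamma(t)$. All tails are monotone, and $\Gamma$ decreases continuously from $1$ to $0$, so a finite grid of values of $t$ gives uniformity in $\alpha$.

The convolution of $\rho$ with the density proportional to $e^{-\Lambda\norm c}$ converges to $\rho$ in $L^1$ as $\Lambda\to\infty$. We may therefore assume that, for some $\Lambda$,
\begin{equation}\label{loglip}
\rho(c')\le e^{\Lambda\norm{c'-c}}\rho(c)\qquad\text{for all }c,c'.
\end{equation}

\emph{Step 1: a smooth model.} For each $N$ we construct a model with finitely many outcomes and the following data:
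\begin{itemize}
\item convex $L$-Lipschitz functions $g_\xi$ on $\bbR^n$ with Lipschitz gradients;
\item closed convex sets $D_\xi$, with penalties $\psi_\xi:=\ell\dist(\cdot,D_\xi)^2$;
\item a strongly convex function $\psi_0$ with Lipschitz gradient.
\end{itemize}
Write $\tilde V(x):=\bbP\{x\notin D_\xi\}$. For a sample of size $m$ from the model, put
\[ \Phi_m:=\psi_0+\sum_{i=1}^m\Big(\psi_{\xi^i}+\frac1mg_{\xi^i}\Big),\qquad A_m(x):=\{i\in[m]:x\notin D_{\xi^i}\}, \]
and let $\tilde x_m$ minimize $c^\sT x+\Phi_m(x)$ over $\bbR^n$. The model will satisfy
\begin{align}
\bbP\{N\tilde V(\tilde x_N)>t\}&\ge\bbP\{NV(x_N(c))>t\}-1/N,\label{m1}\\
\bbP\{|A_m(\tilde x_m)|>n\}&\le1/N\qquad\text{for }N\le m\le N^2.\label{m2}
\end{align}

First draw a pool of $M$ independent outcomes, and replace the law of $\xi$ by the uniform law on the $M$ indices. When $N$ sampled indices are distinct, they give an i.i.d.\ sample from the original law. The fraction of the pool violated by the resulting solution tends to its violation probability as $M\to\infty$. By Fatou's lemma and averaging, there is a fixed pool of size $M\ge2N^5$ that satisfies Assumption \ref{as} and lowers $\bbP\{NV(x_N(c))>t\}$ by less than $1/(2N)$. Among $N^2$ draws from this pool, an index is repeated with probability at most $1/(2N)$.

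Extend the costs of the pool to $\bbR^n$ by \eqref{ext}. We then make three changes, in this order.
\begin{enumerate}
\item[(a)] Add $\delta\norm x^2$ to the objective.
\item[(b)] Replace the $j$th domain by its closed $r_j$-neighborhood. These neighborhoods are the sets $D_\xi$.
\item[(c)] Replace the constraints by the penalties $\psi_\xi$, replace the costs by their Moreau envelopes with parameter $\ell$, and put $\psi_0:=\delta\norm\cdot^2+\ell\dist(\cdot,\cX)^2$.
\end{enumerate}
By section \ref{sec:smooth} and Lemma \ref{lem:nondeg}, the solutions converge to those of the pool problem if we let $\ell\to\infty$, then $r\to0$, then $\delta\to0$. Violation of a closed constraint survives small changes of the point and small enlargements of the set. Hence \eqref{m1} holds if we choose $\delta$ small, then $r$ small, then $\ell$ large.

There are finitely many samples of size at most $N^2$. By Lemma \ref{lem:nondeg} and Fubini's theorem, $r$ can be chosen so that, for all these samples and almost every $c$, the solution after (b) is interior to all but at most $n$ of the sets with distinct sampled indices. For large $\ell$ the solution after (c) remains in the sets to which it was interior. Together with the bound on repetitions, this gives \eqref{m2}.

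\emph{Step 2: dependence on the sample size.} By \eqref{cov}, the law of $\tilde x_m$ on the event $\{|A_m(\tilde x_m)|\le n\}$ has density
\[ p_m(x)=\bbE\big[\mathbf 1\{|A_m(x)|\le n\}\,\rho(-\nabla\Phi_m(x))\det\nabla^2\Phi_m(x)\big]. \]
We claim that there are functions $q_h\ge0$, independent of $m$, such that
\begin{equation}\label{rep}
p_m(x)=(1+o(1))\,(1-\tilde V(x))^m\sum_{h=-n}^nm^hq_h(x)
\end{equation}
for almost every $x$. Here $o(1)$ tends to zero as $m\to\infty$, at a rate that depends only on $n$, $L$ and $\Lambda$.

Let $m>2n$. Where $\tilde V(x)=1$ we have $p_m(x)=0$, and we set $q_h(x)=0$. Fix any other $x$ at which all Hessians exist and which lies on no $\bd D_\xi$. If $x\in D_\xi$, the gradient and Hessian of $\psi_\xi$ vanish at $x$. By symmetry, $p_m(x)$ is the sum over $j=0,\ldots,n$ of
\[ \binom mj\tilde V(x)^j(1-\tilde V(x))^{m-j}\ \bbE\big[\rho(-\nabla\Phi_m(x))\det\nabla^2\Phi_m(x)\ \big|\ A_m(x)=[j]\big]. \]
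Under this conditioning the $\xi^i$ are independent, and their laws do not depend on $m$. Put $\Psi:=\psi_0+\sum_{i\le j}\psi_{\xi^i}$, $B:=\nabla^2\Psi(x)$ and $H_i:=\nabla^2g_{\xi^i}(x)$. Then
\[ \det\nabla^2\Phi_m(x)=\sum_{a=0}^n\binom nam^{-a}\sum_{(i_1,\ldots,i_a)\in[m]^a}\Delta(H_{i_1},\ldots,H_{i_a},B,\ldots,B). \]
Here $\Delta$ is the mixed discriminant, that is, the symmetric multilinear form with $\Delta(H,\ldots,H)=\det H$. It is nonnegative on positive semidefinite matrices \cite{B89}.

Suppose that a tuple contains $b$ distinct indices outside $[j]$, so that $b\le a$. Relabel them $j+1,\ldots,j+b$ in order of first appearance. This does not change the expectation of the corresponding term. The list of relabeled tuples is independent of $m$, and each of them arises $(m-j)!/(m-j-b)!$ times.

Fix a relabeled tuple and condition also on $\xi^1,\ldots,\xi^{j+b}$. These determine $\Psi$ and the mixed discriminant. Let $\bar v:=\bbE[\nabla g_\xi(x)\mid x\in D_\xi]$, and write
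\[ \nabla\Phi_m(x)=\nabla\Psi(x)+\bar v+Z,\qquad Z:=\frac1m\sum_{i=1}^m(\nabla g_{\xi^i}(x)-\bar v). \]
We have $\norm Z\le2L$. All but at most $2n$ of the summands are independent and centered, so the conditional mean of $\norm Z$ is at most $4nL/m+L/\sqrt m$. By \eqref{loglip}, the conditional mean of $\rho(-\nabla\Phi_m(x))$ is therefore $(1+o(1))\rho(-\nabla\Psi(x)-\bar v)$, with the required uniformity.

It follows that the relabeled tuple contributes
\[ (1+o(1))\,m^{j+b-a}(1-\tilde V(x))^m \]
times a nonnegative quantity independent of $m$. Since $-n\le j+b-a\le n$, collecting equal exponents proves \eqref{rep}.

\emph{Step 3: Laplace transforms.} Put $\tau:=-N\log(1-\tilde V)\ge N\tilde V$. Let $\mu_h$ be the image under $\tau$ of the measure $N^hq_h(x)\,dx$. Integrating \eqref{rep} and using \eqref{m2}, we get
\begin{equation}\label{mass}
\sum_{h=-n}^n\lambda^h\int e^{-\lambda s}\mu_h(ds)=1+o(1)\qquad\text{as }N\to\infty,
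\end{equation}
uniformly over $\lambda=m/N$ with $N\le m\le N^2$.

Let $\gamma_0$ be the unit mass at $0$, and for $k\ge1$ let $\gamma_k(ds):=s^{k-1}ds/(k-1)!$ on $[0,\infty)$. The Laplace transform of $\gamma_k$ is $\lambda^{-k}$. Define
\[ \nu_N:=\sum_{h=-n}^n\mu_h*\gamma_{n-h}. \]
By \eqref{mass} and monotonicity in $\lambda$, the Laplace transform of $\nu_N$ tends to $\lambda^{-n}$ for every real $\lambda\ge1$. Hence the transform of the finite measure $e^{-s}\nu_N(ds)$ tends to $(1+\lambda)^{-n}$ for every $\lambda\ge0$. By the continuity theorem \cite[section XIII.1]{F71}, these measures converge weakly to the Gamma distribution of shape $n$.

Finally, $e^{-s}\nu_N=\sum_h(e^{-s}\mu_h)*(e^{-s}\gamma_{n-h})$, and each $e^{-s}\gamma_k$ is a probability measure on $[0,\infty)$. Convolution with such a measure cannot decrease the mass of $(t,\infty)$. Using \eqref{m2} and \eqref{rep} with $m=N$, we conclude that
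\begin{align*}
\bbP\{N\tilde V(\tilde x_N)>t\}&\le\frac1N+(1+o(1))\sum_h\int_{(t,\infty)}e^{-s}\mu_h(ds)\\
&\le\frac1N+(1+o(1))\int_{(t,\infty)}e^{-s}\nu_N(ds)\longrightarrow\Gamma(t).
\end{align*}
With \eqref{m1}, this proves \eqref{goal}.
\end{proof}

\section{Conclusions}

For arbitrary convex domains, SAA solutions can have degree of feasibility zero at all large sample sizes. Under either of two mild conditions, this is confined to a null set of cost vectors, and outside a null set the convergence is exponential. With uniformly Lipschitz costs and a cost vector that has a density, SAA has asymptotically the same worst-case feasibility as the scenario approach, which depends only on the number of first-stage variables. We have not obtained a rate for $\varepsilon_N$ in Theorem \ref{thm:binom}, and our two bounds on the sample size differ by a factor $n^{3/2}$ inside the logarithm. Multistage problems in which different nodes share a sample are also not covered.

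\appendix

\section{Volumes of cost vectors}\label{sec:app}

This appendix supplies the approximation facts used above and proves Theorem \ref{thm:mom}. For a convex function $G$, we write $x_G(c)$ for the minimizer of least norm of $c^\sT x+G(x)$.

\subsection{Adding a convex function}\label{sec:smooth}

Let $\Phi$ be strongly convex with Lipschitz gradient. Then $\nabla\Phi$ is a bi-Lipschitz bijection of $\bbR^n$, and its derivative is symmetric and positive definite almost everywhere. Since $x_\Phi(c)=x$ exactly when $c=-\nabla\Phi(x)$, a change of variables gives
\begin{equation}\label{cov}
\int u(x_\Phi(c))\rho(c)\,dc=\int u(x)\,\rho(-\nabla\Phi(x))\det\nabla^2\Phi(x)\,dx
\end{equation}
for all nonnegative Borel functions $u$ and $\rho$.

We recall some standard facts from \cite[Chapters 1, 2 and 7]{RW98}. The Moreau envelope of a proper lower semicontinuous convex function $\phi$ is
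\[ \phi^\ell(x):=\min_y\{\phi(y)+\ell\norm{x-y}^2\}. \]
It is convex, has a Lipschitz gradient, and increases pointwise to $\phi$ as $\ell\to\infty$. It is $L$-Lipschitz if $\phi$ is. The envelope of the indicator of a closed convex set $D$ is $\ell\dist(\cdot,D)^2$.

Let $G$ be a finite positive combination of such functions, with nonempty bounded domain, and let $G_\ell$ be the same combination of their envelopes. Increasing sequences epi-converge, and the functions $G_\ell+\delta\norm\cdot^2$ are uniformly coercive. Thus
\begin{equation}\label{lim}
\lim_{\ell\to\infty}x_{G_\ell+\delta\norm\cdot^2}(c)=x_{G+\delta\norm\cdot^2}(c),\qquad\lim_{\delta\downarrow0}x_{G+\delta\norm\cdot^2}(c)=x_G(c),
\end{equation}
where the second limit is the usual property of Tikhonov regularization.

\begin{lemma}\label{lem:transfer}
Let $G$ be proper, lower semicontinuous and convex, with bounded domain. Let $h:\bbR^n\to\bbR$ be convex and $a$-Lipschitz. For every compact $K$ and every Borel set $A$,
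\[ \vol\{c\in K:x_G(c)\in A\}\le\vol\{c\in K+a\bbB:x_{G+h}(c)\in A\}. \]
\end{lemma}

\begin{proof}
Put $\Phi:=G^\ell+\delta\norm\cdot^2$ and $\Psi:=\Phi+h^\ell$. If $-\nabla\Phi(x)\in K$, then $-\nabla\Psi(x)\in K+a\bbB$. Also, $\det\nabla^2\Phi\le\det\nabla^2\Psi$ almost everywhere, because $h^\ell$ is convex. By \eqref{cov},
\[ \int_Ku(x_\Phi(c))\,dc\le\int_{K+a\bbB}u(x_\Psi(c))\,dc \]
for every bounded continuous $u\ge0$. By \eqref{lim} and dominated convergence, the same inequality holds with $G$ and $G+h$ in place of $\Phi$ and $\Psi$. It compares two finite Borel measures on all such $u$, and therefore on all Borel sets.
\end{proof}

\subsection{Counting with a fixed objective}

Let $H:\bbR^n\to\bbR$ be convex, and let $D_1,\ldots,D_M$ be closed convex sets with a common point in $\cX$. For $S\subseteq[M]$ and $r\in[0,\infty)^M$, let $y_S^r$ be the minimizer of least norm of $H$ over
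\[ \{x\in\cX:\dist(x,D_i)\le r_i\text{ for all }i\in S\}. \]
The next two lemmas are versions of known results, and we prove them in the form that we need. The removal of degeneracy by perturbing the constraints follows \cite{CG08}. The count is due to Clarkson \cite{C93} for linear programs; see also \cite{GW01}.

\begin{lemma}\label{lem:nondeg}
Let $H$ be strictly convex. Then $y_S^r\to y_S^0$ as $r\to0$. Moreover, for almost every $r$ and every $S$, the set $B:=\{i\in[M]:\dist(y_S^r,D_i)=r_i\}$ satisfies
\[ B\subseteq S,\qquad|B|\le n,\qquad y_B^r=y_S^r. \]
\end{lemma}

\begin{proof}
Any cluster point of $y_S^r$ as $r\to0$ is feasible for $r=0$ and has value at most $H(y_S^0)$. This proves the first claim.

If $i\notin S$, then $y_S^r$ does not depend on $r_i$. By Fubini's theorem, almost every $r$ is positive and satisfies $\dist(y_S^r,D_i)\ne r_i$ for all $S$ and all $i\notin S$. Fix such an $r$. Then $B\subseteq S$. The constraints in $S\setminus B$ hold strictly at $y_S^r$, so $y_B^r=y_S^r$ by convexity.

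The convex set $\{x\in\cX:H(x)<H(y_S^r)\}$ and the constraint sets indexed by $S$ have no common point. By Helly's theorem, this is already true of at most $n+1$ of these sets. The first set must be among them, since the constraint sets do have a common point. Hence $y_J^r=y_S^r$ for some $J\subseteq S$ with $|J|\le n$. The choice of $r$, applied to $J$, gives $B\subseteq J$.
\end{proof}

\begin{lemma}\label{lem:count}
At most $\binom{n+k-1}k$ sets $I\subseteq[M]$ of size $k$ have the property that $y^0_{[M]\setminus I}\notin D_i$ for every $i\in I$.
\end{lemma}

\begin{proof}
Add $\delta\norm\cdot^2$ to $H$, and choose $r$ as in Lemma \ref{lem:nondeg}. If $\delta$ and then $r$ are small, each set $I$ with the stated property satisfies $\dist(y^r_{[M]\setminus I},D_i)>r_i$ for all $i\in I$.

For each point $y$ of the form $y_S^r$, put
\[ B(y):=\{i:\dist(y,D_i)=r_i\},\qquad I(y):=\{i:\dist(y,D_i)>r_i\}. \]
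By Lemma \ref{lem:nondeg}, $y_S^r=y$ if and only if $B(y)\subseteq S\subseteq[M]\setminus I(y)$. Form a random set $S$ by omitting each index independently with probability $q\in(0,1)$. Then $\sum_yq^{|I(y)|}(1-q)^{|B(y)|}=1$, that is,
\[ \sum_yq^{|I(y)|}(1-q)^{-(n-|B(y)|)}=(1-q)^{-n}. \]
Since $|B(y)|\le n$, each factor $(1-q)^{-(n-|B(y)|)}$ is a power series with nonnegative coefficients and constant term $1$. Comparing the coefficients of $q^k$, we see that at most $\binom{n+k-1}k$ points $y$ have $|I(y)|=k$. Every set to be counted equals $I(y)$ for one of them.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mom}}

Under (L), lower semicontinuity implies that $\dom f_\xi$ is closed. The function
\begin{equation}\label{ext}
g_\xi(x):=\inf_{y\in\dom f_\xi}\{f_\xi(y)+\kappa(\xi)\norm{x-y}\}
\end{equation}
is convex and $\kappa(\xi)$-Lipschitz on $\bbR^n$, and it agrees with $f_\xi$ on $\dom f_\xi$.

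Draw $M=N+k$ outcomes and write $D_i:=\dom f_{\xi^i}$. For $I\subseteq[M]$ of size $k$, let $G_I$ equal $\frac1N\sum_{i\notin I}f_{\xi^i}$ on $\cX$ and $+\infty$ elsewhere. Put
\[ h_I:=\frac1N\sum_{i\in I}g_{\xi^i},\qquad A_I:=\bigcap_{i\in I}(\bbR^n\setminus D_i). \]
The outcomes indexed by $I$ are independent of $G_I$. Hence, for each $I$ and $c$,
\[ \bbE\big[V^L(x_N(c))^k\big]=\bbP\{x_{G_I}(c)\in A_I,\ \kappa(\xi^i)\le L\text{ for all }i\in I\}. \]
On this event $h_I$ is $(kL/N)$-Lipschitz. We integrate over $K$, apply Lemma \ref{lem:transfer} for each fixed sample, and sum over $I$. The result is
\begin{equation}\label{sum}
\binom{N+k}k\int_K\bbE\big[V^L(x_N(c))^k\big]dc\le\bbE\int_{K+\frac{kL}N\bbB}\big|\{I:x_{G_I+h_I}(c)\in A_I\}\big|\,dc.
\end{equation}
The point $x_{G_I+h_I}(c)$ minimizes
\[ H(x):=c^\sT x+\frac1N\sum_{i=1}^Mg_{\xi^i}(x) \]
over $\cX\cap\bigcap_{i\notin I}D_i$, and $H$ \emph{does not depend on $I$}. By Lemma \ref{lem:count}, the integrand on the right of \eqref{sum} is at most $\binom{n+k-1}k$. This proves \eqref{mom}.

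For the second assertion, keep in $A_I$ only those points that lie in $\bd D_i$ for at most $s$ indices $i\notin I$. Then \eqref{sum} holds for the restricted expectation. For almost every $c$, the function $H$ has a unique minimizer under each subset of the constraints. Fix such a $c$.

List the sets counted in \eqref{sum} as $I_1,\ldots,I_p$, with solutions $y_1,\ldots,y_p$ ordered so that $H(y_1)\le\dots\le H(y_p)$. Let $B_j:=\{i\notin I_j:y_j\in\bd D_i\}$. Then $|B_j|\le s$, and by convexity $y_j$ is optimal under the constraints in $B_j$ alone. Suppose $j<j'$ and $I_j\cap B_{j'}=\varnothing$. Then $y_j$ satisfies the constraints in $B_{j'}$, so $y_j=y_{j'}$ by uniqueness. This is impossible, because the two points violate different sets of constraints.

Thus $|I_j|=k$, $|B_j|\le s$ and $I_j\cap B_j=\varnothing$ for all $j$, while $I_j\cap B_{j'}\ne\varnothing$ for $j<j'$. The skew form of Bollob\'as' theorem \cite{F82} states that a sequence of pairs of sets with these properties has length at most $\binom{s+k}k$. This completes the proof. \qed

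\end{document}
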